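# Small Relaxations for Families of Set Packing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which families of valid inequalities for the *set packing polytope* can be enforced, in every graph, by a small relaxation. For a family that is closed under node replication, semidefinite relaxations of polynomial size exist if and only if the family has bounded Lasserre rank. This holds even if the relaxation may depend arbitrarily on the graph. Odd cycle inequalities nested to any depth along complete joins have rank at most two, whereas nesting along partial links produces facets of rank-width at most two and unbounded rank. Nevertheless, one explicit linear program of quasi-polynomial size enforces all inequalities supported on subgraphs of bounded sim-width or without long induced paths.

**Mathematics Subject Classification (MSC 2020).** 90C10, 90C22, 90C57

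## 1 Introduction

Our subject is the *size of relaxations* on which an entire family of inequalities is valid. The clique inequalities of the set packing (or stable set) polytope are the classical example. They are NP-hard to separate, but they all hold on the theta body, a semidefinite relaxation of polynomial size, see Grötschel, Lovász & Schrijver [1988].

Borndörfer & Weismantel [1999] built a method on such results. They map an integer program affinely into a set packing problem on a *conflict graph*, and pull back inequalities together with their separation routines. Applied to set packing itself, the method composes known inequalities into larger ones, such as their *cycle of cycles* inequalities. The composition can be repeated. The conflict graph, however, has exponential size, and each new family needs its own separation argument.

We determine how far small relaxations can follow such constructions. There are three results.

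- Consider a family that is closed under *replication*, i.e., under replacing nodes by cliques. It can be enforced in all graphs by semidefinite programs of polynomial size if and only if a fixed level of the Lasserre hierarchy enforces it (Corollary 3.5). Tailoring the relaxation to the family and to the graph improves the exponent by at most a constant factor.
- Iterated cycles of cycles lie on both sides of this boundary. If successive members of each cycle are completely joined, level two suffices for all depths (Theorem 4.1). If they are joined only along subsets, no semidefinite program of polynomial size suffices (Corollary 4.4).
- Quasi-polynomial size suffices for much more. For fixed $k$ and $t$, every graph on $n$ nodes has an explicit linear relaxation of size $n^{O(\log^3 n)}$ that enforces all inequalities supported on subgraphs of sim-width at most $k$, or on subgraphs without an induced path on $t$ nodes (Theorem 5.3). This covers all supports of bounded clique-width. Nothing is assumed about the graph itself. By the second result, the size cannot be made polynomial when $k\ge2$ or $t\ge9$.

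The lower bounds are unconditional. They concern the size of semidefinite programs and do not exclude separation algorithms of other kinds.

The article has four further parts. Section 2 collects definitions, the theorems that we use, and the closest earlier work. Section 3 proves the characterization of polynomial size, Section 4 applies it to cycles of cycles, and Section 5 constructs the linear relaxation.

## 2 Terminology

Let $G=(V,E)$ be a graph on $n$ nodes, and let $P_{\rm SSP}(G)$ be the convex hull of its stable sets. We identify a set with its incidence vector, and write $\alpha(G)$ for the stability number.

A *pattern* $(H,c,\beta)$ is a graph $H$ with an inequality $c^Tx\le\beta$, $c\ge0$, that is valid for $P_{\rm SSP}(H)$. An isomorphism from $H$ to a subgraph of $G$ yields a valid inequality for $P_{\rm SSP}(G)$, a *copy* of the pattern. The copy is *induced* if the subgraph is. A *replica* of the pattern arises by replacing every node $a$ with a non-empty clique $K_a$, whose nodes inherit the coefficient and the neighbors of $a$.

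A *semidefinite relaxation of size $k$* is a set that contains $P_{\rm SSP}(G)$ and is an affine image of an affine section of the cone of positive semidefinite $k\times k$ matrices. Linear extended formulations with $k$ inequalities are a special case. A relaxation *enforces* the inequalities that are valid for it.

Let $\Sigma_D(H)$ be the cone of all functions $Z\mapsto\|g(Z)\|^2$ on the stable sets of $H$, where $g$ is a vector of polynomials of degree at most $D$. This cone is closed. Indeed, the monomials of the stable sets are linearly independent functions, so $\Sigma_D(H)$ is the image of a semidefinite cone under a linear map whose kernel meets that cone only in $0$. The *Lasserre rank* of a pattern is the least $D$ such that its *slack* $\beta-c^Tx$ belongs to $\Sigma_D(H)$.

The relaxation $\mathrm{Las}_D(G)$ consists of the vectors $(\Lambda(x_v))_{v\in V}$, where $\Lambda$ is a linear functional with $\Lambda(1)=1$ that is non-negative on $\Sigma_D(G)$, see Lasserre [2001] and Gouveia, Parrilo & Thomas [2010]. It has size at most $(n+1)^D$. Substituting $\sum_{v\in K_a}x_v$ for $x_a$ shows that it enforces all copies of all replicas of all patterns of rank at most $D$.

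A *decomposition* of $H$ is a tree of maximum degree three whose leaves are the nodes of $H$. Each edge of the tree defines a cut of $H$. The graph has *sim-width* at most $k$ if, in some decomposition, no cut contains an induced matching of $H$ with $k+1$ edges, see Kang, Kwon, Strømme & Telle [2017]. It has *rank-width* at most $k$ if, in some decomposition, the adjacency matrix of each cut has rank at most $k$ over $\mathbb F_2$. Sim-width is bounded whenever treewidth, clique-width, rank-width, mim-width, or the tree-independence number is, see Bergougnoux, Korhonen & Razgon [2023].

The *psd rank* of a matrix $M$ is the least $k$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ with positive semidefinite $k\times k$ matrices $A_i,B_j$. A *certificate* of a Boolean function is a partial assignment that determines its value. The *certificate complexity* is the least $\kappa$ such that every point satisfies a certificate on at most $\kappa$ variables. The *approximate degree* is the least degree of a polynomial that is everywhere within $1/3$ of the function.

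**2.1 Theorem (Gouveia, Parrilo & Thomas [2013])**
*If a semidefinite relaxation of size $k$ enforces inequalities $c_i^Tx\le\beta_i$, then the matrix $(\beta_i-c_i^TZ)$, whose columns are indexed by the stable sets $Z$, has psd rank at most $k+1$.*

**2.2 Theorem (Lee, Raghavendra & Steurer [2015, Theorem 1.8])**
*Suppose that $f:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $d$. Then there is $C>0$ such that, for all $N\ge2m$, the matrix $(f(\zeta_S))$ has psd rank at least $C(N/\log N)^{d/2}$. Its rows are indexed by the $m$-subsets $S$ of $\{1,\dots,N\}$ and its columns by $\zeta\in\{0,1\}^N$.*

**2.3 Theorem (Bun & Thaler [2017])**
*There is a sequence of Boolean functions with certificate complexity $\kappa\to\infty$ and approximate degree at least $\kappa^{2-o(1)}$.*

Three lines of earlier work are close to ours.

**Lift-and-Project Hierarchies.** Bienstock & Özbay [2004] show that a fixed level of the Sherali–Adams hierarchy enforces the set packing inequalities whose support has bounded treewidth. This excludes dense supports, even cliques. Au & Tunçel [2023] construct graphs of linear rank for the semidefinite operator of Lovász and Schrijver. That bound concerns one particular hierarchy.

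**Semidefinite Lifts.** Lee, Raghavendra & Steurer [2015] prove that some set packing polytopes have no small semidefinite description. They also prove that the Lasserre hierarchy is optimal for constraint satisfaction problems. There, every 0/1 vector is feasible. For set packing, a relaxation has to contain only the stable sets of one graph and can be designed around them. We know of no earlier optimality theorem in this setting.

**Protocols and Branching.** Yannakakis [1991] derives from a communication protocol a linear program of size $n^{O(\log n)}$ that enforces all clique inequalities. Göös [2015] shows that polynomial size is impossible for linear programs. Eisenbrand, Fiorini, Rohwedder & Wei [2026] give quasi-polynomial formulations that approximate the Gomory closure of packing problems. Quasi-polynomial branching algorithms for set packing are known when the *entire* graph has no long induced path (Gartland & Lokshtanov [2020], Pilipczuk, Pilipczuk & Rzążewski [2021]) or has bounded sim-width (Bergougnoux, Korhonen & Razgon [2023]).

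## 3 Semidefinite Relaxations of Polynomial Size

In this section we reduce lower bounds for set packing relaxations to Theorem 2.2. For this, each node $a$ of a pattern must be represented by a Boolean function $y_a$ of free variables, with $y_ay_b=0$ for all edges $ab$. One could give each edge a variable that says which of its ends is allowed. But a polynomial can read such variables cheaply, and may profit from them. We therefore use functions whose value is easy to certify and hard to read.

**3.1 Lemma (Hiding Functions)**
*For all $R\in\mathbb N$ and $\varepsilon>0$, there are integers $q,\ell\ge1$, a function $\chi:\{0,1\}^q\to\{0,1\}$, and probability distributions $\mu_0$ on $\chi^{-1}(0)$ and $\mu_1$ on $\chi^{-1}(1)$ such that:*

*(i) There is a list of at most $2^\ell$ certificates of $\chi$, each on at most $\ell$ variables, such that every point satisfies one of them.*

*(ii) $|\mathbb E_{\mu_0}p-\mathbb E_{\mu_1}p|\le\varepsilon\max_{\{0,1\}^q}|p|$ for every polynomial $p$ of degree at most $R\ell$.*

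**Proof.**
Fix a univariate polynomial that is within $1/3$ of $0$ on $[-2,-\varepsilon/2]$ and within $1/3$ of $1$ on $[\varepsilon/2,2]$, and let $k$ be its degree. By Theorem 2.3, there is a function $\chi_0$ of $q_0\ge2$ variables with certificate complexity $\kappa$ and approximate degree larger than $2Rk\kappa$.

We claim that there are distributions on $\chi_0^{-1}(0)$ and $\chi_0^{-1}(1)$ that satisfy the estimate in (ii) for degree $2R\kappa$. Otherwise, the minimax theorem gives a polynomial $p$ of this degree with $|p|\le1$ and $\min_{\chi_0=1}p-\max_{\chi_0=0}p>\varepsilon$. Shifting $p$ and applying the univariate polynomial would approximate $\chi_0$ in degree $2Rk\kappa$.

Now replace each variable by the parity of a block of $r=\lceil\log_2q_0\rceil$ new variables. Call the result $\chi$, and put $\ell=2r\kappa$. The certificates that fix $\kappa$ whole blocks number at most $q_0^\kappa2^{r\kappa}\le2^\ell$, which gives (i). Lift the two distributions by choosing each block uniformly with its given parity. Averaging over this choice annihilates every Fourier character that is not supported on a union of blocks. It thus reduces degree $R\ell$ to degree $2R\kappa$, and does not increase the maximum absolute value. This gives (ii). □

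We also need a form of the theorem of Uhlmann [1976]. Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm tr}$ the trace norm.

**3.2 Lemma (Alignment)**
*For real matrices $P_0,P_1$ of the same shape, there is an orthogonal matrix $U$ with $\|P_0-UP_1\|_F^2\le\|P_0^TP_0-P_1^TP_1\|_{\rm tr}$.*

**Proof.**
Put $\rho_b=P_b^TP_b$. The minimum of the left-hand side is $\operatorname{tr}\rho_0+\operatorname{tr}\rho_1-2\|P_1P_0^T\|_{\rm tr}$. By polar decomposition, $\|P_1P_0^T\|_{\rm tr}=\|\sqrt{\rho_1}\sqrt{\rho_0}\|_{\rm tr}\ge\operatorname{tr}(\sqrt{\rho_1}\sqrt{\rho_0})$. So the minimum is at most $\|\sqrt{\rho_0}-\sqrt{\rho_1}\|_F^2$. This is at most $\|\rho_0-\rho_1\|_{\rm tr}$ by the inequality of Powers & Størmer [1970]. □

Fix a pattern $(H,c,\beta)$ with $h$ nodes and Lasserre rank larger than $D\ge1$. Apply Lemma 3.1 with $R=2Dh$ and a small $\varepsilon$, and put $L=h\ell$. Choose a matrix $B\in\mathbb F_2^{L\times8L}$ such that $B^T\lambda$ has more than $2L$ non-zero entries for every $\lambda\ne0$. A random matrix fails for a fixed $\lambda$ with probability below $2^{-3L/2}$, so $B$ exists. It has rank $L$.

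We use two kinds of variables.

- Each edge $e$ of $H$ has a block $\xi_e\in\{0,1\}^q$. Label the ends of $e$ with $0$ and $1$. We say that $\xi$ *awards* $e$ to the end with label $\chi(\xi_e)$.
- Each node $a$ has a block $w_a\in\mathbb F_2^{8L}$, which encodes the *secret* $s_a=Bw_a$. We read $s_a$ as a flag bit, followed by an $\ell$-bit name of a certificate for each edge at $a$. Any remaining bits are ignored.

Put $y_a(s_a,\xi)=1$ if the flag is $1$ and if, for every edge $e$ at $a$, the named certificate is satisfied by $\xi_e$ and awards $e$ to $a$. Otherwise, put $y_a=0$. The nodes with $y_a=1$ form a stable set, so the function

$$f(w,\xi)=\beta-\sum_ac_a\,y_a(Bw_a,\xi)$$

is non-negative.

**3.3 Lemma (Degree of the Encoded Slack)**
*If $\varepsilon$ is small enough, then $f$ is not a sum of squares of polynomials of degree at most $DL$.*

**Proof.**
Suppose that $f=\|g\|^2$, where $g$ is a vector of such polynomials. We show that the slack of the pattern is close to $\Sigma_D(H)$.

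*(i) Removing the encoding.* Fix an element of minimum weight in each coset of the row space of $B$. Write each $T\in\mathbb F_2^{8L}$ as $T=\bar T+B^T\lambda(T)$, where $\bar T$ is the fixed element of its coset. Then

$$T^Tw_a=\bar T^Tw_a+\lambda(T)^Ts_a .$$

If $T$ has weight at most $L$, then $T+\bar T$ has weight at most $2L$, and hence $\lambda(T)=0$.

Expand $g$ in the characters $\prod_a(-1)^{T_a^Tw_a}$. In each character that occurs, at most $D$ of the $T_a$ have weight larger than $L$. Collecting terms by cosets gives

$$g(w,\xi)=\sum_{\bar T=(\bar T_a)}\ \prod_a(-1)^{\bar T_a^Tw_a}\ g^{\bar T}(s,\xi).$$

Each $g^{\bar T}$ is a sum of functions that depend on at most $D$ secrets. For fixed $s$, it has degree at most $DL$ in $\xi$.

The characters of distinct $\bar T$ are orthonormal under the uniform distribution on the $w$ with given secrets. Let $\tilde g$ be the concatenation of all $g^{\bar T}$. Averaging the identity $f=\|g\|^2$ over these $w$ yields

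$$\|\tilde g(s,\xi)\|^2=\beta-\sum_ac_a\,y_a(s_a,\xi)\le\beta\qquad\text{for all }s,\xi .$$

*(ii) Expanding in the nodes.* Fix for each point of $\{0,1\}^q$ a listed certificate that it satisfies. For $J\subseteq V(H)$, define secrets $s^J(\xi)$ as follows. A node outside $J$ gets the secret $0$. A node in $J$ gets flag $1$ and the names of the fixed certificates of the blocks $\xi_e$ at this node. For $I\subseteq V(H)$, put

$$g_I(\xi)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\tilde g(s^J(\xi),\xi).$$

These vectors have three properties.

(a) We have $\|g_I\|\le2^h\sqrt\beta$. If $|I|>D$, then $g_I=0$, because each summand of $\tilde g$ ignores some secret in $I$.

(b) If $e$ has no end in $I$, then $g_I$ has degree at most $DL$ in $\xi_e$, because the secrets involved do not depend on $\xi_e$.

(c) If $Z$ is stable and $\xi$ awards every edge that meets $Z$ to its end in $Z$, then $\|\sum_{I\subseteq Z}g_I(\xi)\|^2=\beta-c^TZ$. This follows by Möbius inversion.

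For $\omega\in\{0,1\}^{E(H)}$, form the vector

$$g_I^\omega=\Big(\sqrt{\textstyle\prod_e\mu_{\omega_e}(\xi_e)}\ g_I(\xi)\Big)_\xi .$$

All these vectors lie in one tensor product, which has a factor $\mathbb R^{\{0,1\}^q}$ for each edge. Say that $\omega$ *fits* a stable set $Z$ if $\omega_e$ is the label of the end in $Z$ for every edge $e$ that meets $Z$. In this case, (c) gives

$$\Big\|\sum_{I\subseteq Z}g_I^\omega\Big\|^2=\beta-c^TZ. \tag{1}$$

*(iii) Removing the dependence on $\omega$.* Fix an edge $e$. Let $p(\xi_e)$ be the concatenation of the vectors

$$\sqrt{\textstyle\prod_{e'\ne e}\mu_{\omega_{e'}}(\xi_{e'})}\ g_I(\xi)$$

over all sets $I$ that contain no end of $e$, and over all values of $\omega_{e'}$ and $\xi_{e'}$ for $e'\ne e$. By (b), $p$ has degree at most $DL$. By (a),

$$\|p\|^2\le C_H:=2^{3h+|E(H)|}\beta$$

on the whole cube. The constant $C_H$ does not depend on $\varepsilon$.

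Let $P_b$ be the matrix with rows $\sqrt{\mu_b(\xi_e)}\,p(\xi_e)^T$, so that $P_b^TP_b=\mathbb E_{\mu_b}\,pp^T$. For every orthogonal matrix $O$, the polynomial $p^TOp$ has degree at most $2DL=R\ell$ and absolute value at most $C_H$. Lemma 3.1 (ii) gives

$$\operatorname{tr}\big(O(P_0^TP_0-P_1^TP_1)\big)\le\varepsilon C_H .$$

The maximum over $O$ is the trace norm. Lemma 3.2 therefore yields an orthogonal map $U_e$ of the tensor factor of $e$ such that

$$\|g_I^\omega-U_e\,g_I^{\omega'}\|\le\sqrt{\varepsilon C_H} \tag{2}$$

whenever $I$ contains no end of $e$, and $\omega'$ arises from $\omega$ by changing $\omega_e$ from $0$ to $1$.

The maps $U_e$ act on different factors and commute. Put $\hat g_I^\omega=(\prod_{e:\,\omega_e=1}U_e)\,g_I^\omega$. Equation (1) still holds for these vectors. By (2), changing $\omega$ on one edge that misses $I$ moves $\hat g_I^\omega$ by at most $\sqrt{\varepsilon C_H}$.

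For each stable set $I$, choose some $\omega(I)$ that fits $I$, and put

$$v(x)=\sum_{I\text{ stable}}\hat g_I^{\omega(I)}\prod_{a\in I}x_a .$$

By (a), $v$ has degree at most $D$. If $I\subseteq Z$ and $Z$ is stable, then $\omega(I)$ and $\omega(Z)$ differ only on edges that miss $I$. Hence

$$\Big|\,\|v(Z)\|-\sqrt{\beta-c^TZ}\,\Big|\le2^h|E(H)|\sqrt{\varepsilon C_H}\qquad\text{for all stable }Z .$$

The slack has positive distance from the closed cone $\Sigma_D(H)$. For small $\varepsilon$, this is a contradiction. □

**3.4 Theorem (Lower Bound from the Lasserre Rank)**
*Let $(H,c,\beta)$ be a pattern of Lasserre rank larger than $D\ge1$. For infinitely many $n$, there is a graph $G$ on $n$ nodes such that every semidefinite relaxation of $P_{\rm SSP}(G)$ that enforces all induced copies of all replicas of the pattern has size at least $n^{D/19}$.*

**Proof.**
Take $f$ as in Lemma 3.3, and let $m$ be its number of variables. A *term* is a partial assignment, and two terms *conflict* if they give opposite values to some variable.

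For a node $a$ of $H$, consider each value of $w_a$ whose secret has flag $1$ and names certificates that award all edges at $a$ to $a$. This value, together with these certificates, is a term on at most $9L$ variables. Let $K_a$ be the set of these terms. It is non-empty, and $y_a$ is the sum of their indicator functions.

Two terms in $K_a$ conflict on $w_a$. If $ab$ is an edge, a term in $K_a$ and a term in $K_b$ contain certificates for opposite values of $\chi(\xi_{ab})$, so they conflict. For non-adjacent $a\ne b$, they share no variable. Thus the conflict graph on $\bigcup_aK_a$ is a replica of $H$.

Let $G$ be the conflict graph of all terms on at most $9L$ out of $N$ variables. It has $n\le(2N+1)^{9L}$ nodes. Each $m$-subset $S$ of the variables carries an induced copy of our replica. Each $\zeta\in\{0,1\}^N$ defines a stable set, namely, the terms that it satisfies. The slack of the copy at this stable set is $f(\zeta_S)$.

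By Theorems 2.1 and 2.2, the relaxation has size at least $C(N/\log N)^{DL/2}-1$. Since $9/19<1/2$, this exceeds $n^{D/19}$ for large $N$. □

**3.5 Corollary (Characterization of Polynomial Size)**
*For a family of patterns that is closed under taking replicas, the following are equivalent.*

*(i) The family has bounded Lasserre rank.*

*(ii) For some $D$, the relaxation $\mathrm{Las}_D(G)$ enforces all copies of its members in every graph $G$.*

*(iii) For some $k$, every graph on $n$ nodes has a semidefinite relaxation of size at most $(n+1)^k$ that enforces all induced copies of its members.*

**Proof.**
Section 2 shows that (i) implies (ii) and that (ii) implies (iii). Theorem 3.4 shows that (iii) implies (i). □

The right-hand side of a pattern need not be tight. The corollary therefore also describes which families can be enforced up to a given factor.

It applies directly to the method of Borndörfer & Weismantel [1999]. The theta body and the odd cycle relaxation of a conflict graph have descriptions of polynomial size, see Yannakakis [1991] for the latter. Pulling them back from conflict graphs of polynomial size, along any affine maps, thus enforces a replication-closed family only if its Lasserre rank is bounded.

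Two ideas in our proof come from other fields. Storing certificates in an auxiliary part of the input is the "cheat sheet" device of Aaronson, Ben-David & Kothari [2016]. Step (iii) adapts the argument by which Mayers [1997] and Lo & Chau [1997] ruled out quantum bit commitment.

## 4 Cycles of Cycles

The *rank relaxation* of Borndörfer & Weismantel [1999] associates with each induced subgraph $F$ the function $\pi_F(x)=\sum_{v\in F}x_v-\alpha(F)+1$. Two subgraphs are *in conflict* if no stable set is maximum in both. A cycle of $2k+1$ successively conflicting subgraphs gives the valid inequality $\sum_F\pi_F\le k$.

They obtain conflicts by completely joining subsets, called *links*, of successive subgraphs. For odd cycles with links of three nodes, they separate the resulting inequalities in polynomial time. We now iterate compositions of this kind, with links of unbounded size.

### 4.1 Complete Links

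Two node sets are *completely joined* if every node of one is adjacent to every node of the other. Define the *nested forms* of a graph recursively.

- Each variable $x_v$ is a nested form.
- A sum of nested forms with pairwise completely joined supports is a nested form.
- If $\ell_0,\dots,\ell_{2k}$, $k\ge1$, are nested forms and the supports of $\ell_i$ and $\ell_{i+1}$ are completely joined for all $i$ modulo $2k+1$, then $\frac1k\sum_i\ell_i$ is a nested form.

Multiplying the certificates of the parts would increase the degree at each step of the nesting. A stronger induction hypothesis avoids this.

**4.1 Theorem (Nested Odd Cycle Inequalities)**
*For every nested form $\ell$, the inequality $\ell\le1$ is valid and has Lasserre rank at most two. Hence $\mathrm{Las}_2(G)$ enforces all these inequalities, for all depths of nesting.*

**Proof.**
All identities are between functions on stable sets. Let $\mathcal C$ be the cone generated by the functions $x_v\lambda^2=(x_v\lambda)^2$ with affine $\lambda$. Then $\mathcal C\subseteq\Sigma_2$. We show by induction that $\ell-\ell^3\in\mathcal C$. The theorem then follows from

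$$2(1-\ell)=(\ell-\ell^3)+\ell(1-\ell)^2+2(1-\ell)^2 .$$

For a variable, $\ell-\ell^3=0$. For a sum of completely joined forms, $\ell^3=\sum_i\ell_i^3$.

For a cycle, put $Q=\frac1k\sum_i\ell_i^2$ and fix $i$. Let $\lambda_1=\ell_i$ and $\lambda_j=\ell_{i+2j-2}+\ell_{i+2j-1}$ for $j=2,\dots,k$. Successive forms have product zero. Wherever $\ell_i\ne0$, we thus have $\ell=\frac1k\sum_j\lambda_j$ and $Q=\frac1k\sum_j\lambda_j^2$. Therefore

$$\ell_i(Q-\ell^2)=\frac1k\sum_j\ell_i(\lambda_j-\ell)^2\in\mathcal C .$$

Summing over $i$ gives $\ell Q-\ell^3\in\mathcal C$. Add twice this function to

$$\frac1k\sum_i\ell_i(\ell_i-\ell)^2=\frac1k\sum_i\ell_i^3-2\ell Q+\ell^3\in\mathcal C .$$

We get $\frac1k\sum_i\ell_i^3-\ell^3\in\mathcal C$. Adding $\frac1k\sum_i(\ell_i-\ell_i^3)$ completes the induction. □

The certificate for $\ell Q-\ell^3$ is essentially the copositivity certificate for odd cycles of de Klerk & Pasechnik [2002]. The passage to third powers makes it stable under nesting.

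### 4.2 Partial Links

The graph $T_h$ has a *marker* $m_w$ for each binary word $w$ of length at most $h$, and a *leaf* $u$ for each word of length $h$. Its edges join $m_{w0}$ to $m_{w1}$, and they join $m_w$ to all leaves with prefix $w$. Thus $T_0$ is an edge and $T_1$ is a 5-cycle.

For $h\ge1$, the graph $T_h$ is a cycle of the five subgraphs

$$m_\emptyset,\quad F_0,\quad m_0,\quad m_1,\quad F_1,$$

where $F_0$ and $F_1$ are copies of $T_{h-1}-m_\emptyset$. The link of $F_b$ is its set of leaves.

A *pointer assignment* $p$ gives a bit $p_w$ to each word $w$ of length less than $h$. It defines the stable set $Z_p$ of the $2^h-1$ markers $m_{w(1-p_w)}$. Start at the empty word, and repeatedly append to the current word $w$ the bit $p_w$. This leads to a leaf $u_0(p)$, which has no neighbor in $Z_p$.

For $1\le j\le h$, let $w$ be the prefix of $u_0(p)$ of length $j-1$, and put $b_j(p)=m_{w(1-p_w)}$. Let $u_j(p)$ be the leaf reached by following the pointers from the word $w(1-p_w)$. Its only neighbor in $Z_p$ is $b_j(p)$. The leaves $u_0(p),\dots,u_h(p)$ are distinct.

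**4.2 Lemma (Iterated Pentagon Inequalities)**
*(i) The inequality $\sum_vx_v\le2^h$ defines a facet of $P_{\rm SSP}(T_h)$.*

*(ii) Every replica of $T_h$ has rank-width and sim-width at most two, and has no induced path on nine nodes.*

**Proof.**
(i) We use induction on $h$. We have $\alpha(F_b)=2^{h-1}$, and every maximum stable set of $F_b$ contains a leaf, since otherwise $m_b$ could be added. So the five subgraphs are successively in conflict. Their odd cycle inequality reads $\sum_vx_v-2(2^{h-1}-1)\le2$, as claimed. The set of all leaves attains equality.

Call an edge *critical* if its deletion increases $\alpha$. Every edge $m_wu$ is critical. For $w\ne\emptyset$, choose $p$ with $u=u_{|w|}(p)$ and consider $Z_p\cup\{u_0(p),u\}$. For $w=\emptyset$, choose $p$ with $u=u_0(p)$ and consider $Z_p\cup\{u,m_\emptyset\}$. Each of these sets has $2^h+1$ nodes and spans only the edge $m_wu$. The critical edges thus form a connected spanning subgraph. By Chvátal [1975], the inequality defines a facet.

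(ii) Let $V_w$ consist of the markers and leaves whose word begins with $w$. The sets $V_w$ and $V_w-m_w$, together with the single nodes, define a decomposition. The edges that leave any one of these sets form at most two edge-disjoint complete bipartite graphs. This remains true after replication, if each clique $K_a$ is decomposed arbitrarily. Both width bounds follow.

The markers induce a matching and an isolated node. On an induced path, two successive leaves are therefore connected through one marker $m_w$ or through a pair $m_{w0},m_{w1}$. In both cases, they are the only leaves of the path with prefix $w$. Three successive leaves would give two such words, both prefixes of the middle leaf. The shorter word would then be a prefix of all three leaves. So the path has at most two leaves and six markers. An induced path on more than two nodes uses at most one node of each clique $K_a$, so the bound also holds for replicas. □

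**4.3 Theorem (Unbounded Lasserre Rank)**
*The Lasserre rank of the inequality $\sum_vx_v\le2^h$ for $T_h$ is unbounded as $h\to\infty$.*

**Proof.**
Fix $D\ge1$ and let $h=DM$. Suppose that $2^h-|Z|=\|g(Z)\|^2$ for all stable sets $Z$, with $g$ multilinear of degree at most $D$. We derive a contradiction for large $M$. The notation $o(1)$ refers to $M\to\infty$.

Choose $p$ uniformly. Independently, choose $j_i$ uniformly from the block $\{(i-1)M+1,\dots,iM\}$ for $i=1,\dots,D$, and put $j_0=0$. For $O\subseteq\{1,\dots,D\}$ and $S\subseteq O\cup\{0\}$, the set

$$Z_p(O,S)=\big(Z_p\setminus\{b_{j_i}(p):i\in O\}\big)\cup\{u_{j_i}(p):i\in S\}$$

is stable and has slack $1+|O|-|S|$. Define

$$\phi(O,S)=\mathbb E\,\langle g(Z_p(O,S)),\,g(Z_p)\rangle .$$

Since $g(Z_p)$ is a unit vector and $g$ vanishes where the slack is zero,

$$\phi(\emptyset,\emptyset)=1\qquad\text{and}\qquad\phi(O,O\cup\{0\})=0. \tag{3}$$

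*(i) Restoring a marker.* We claim that

$$\phi(O,S)=\phi(O-i,S)+o(1)\qquad\text{for }i\in O\setminus S. \tag{4}$$

Fix $p$ and all indices except $j_i$. The set $Z_p(O-i,S)$ contains the $M$ markers $b_j(p)$ with $j$ in the $i$-th block. Delete each of them independently with probability $\tau$. Let $\psi(\tau)$ be the expected inner product of $g(Z_p)$ with the value of $g$ at the resulting set.

The function $\psi$ is a polynomial of degree at most $D$, and $|\psi|\le\sqrt{1+D+M}$ on $[0,1]$. Markov's inequality for polynomials gives $|\psi'(0)|\le2D^2\sqrt{1+D+M}$. But $\psi'(0)/M$ is the average effect of deleting the single marker $b_{j_i}(p)$. This proves (4).

*(ii) Reversing a pointer.* We claim that

$$\phi(O,O)=o(1)\qquad\text{for }O\ne\emptyset. \tag{5}$$

Let $i=\max O$. Obtain $p'$ from $p$ by reversing the pointer at the prefix of $u_0(p)$ of length $j_i-1$. For fixed indices, $p\mapsto p'$ is an involution, so $p'$ is uniform. We have $u_0(p')=u_{j_i}(p)$, and the markers $b_j$ and leaves $u_j$ with $1\le j<j_i$ are unchanged. With $S=(O-i)\cup\{0\}$, it follows that

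$$Z_p(O,O)=Z_{p'}(O,S).$$

This set has slack one. Hence

$$|\phi(O,O)-\phi(O,S)|\le\mathbb E\,\|g(Z_p)-g(Z_{p'})\| .$$

The map $p\mapsto g(Z_p)$ has degree at most $D$ and takes unit vectors as values. Write $p^w$ for $p$ with the pointer at $w$ reversed. Parseval's identity gives

$$\sum_w\mathbb E\,\|g(Z_p)-g(Z_{p^w})\|^2\le4D .$$

Given $p$, the word at which $p'$ differs from $p$ is uniform among $M$ words. So $\mathbb E\|g(Z_p)-g(Z_{p'})\|\le2\sqrt{D/M}$. Finally, $\phi(O,S)=\phi(O-i,S)+o(1)=o(1)$ by (4) and (3). This proves (5).

*(iii) Comparing degrees.* Let $O=\{1,\dots,D\}$. Repeated use of (4) gives $\phi(O,S)=\phi(S\setminus\{0\},S)+o(1)$. By (3) and (5), this is $1+o(1)$ for $S=\emptyset$, and $o(1)$ for all other $S$. Thus

$$\sum_{S\subseteq\{0,\dots,D\}}(-1)^{|S|}\phi(O,S)=1+o(1).$$

But this is an average of finite differences of $g$ in $D+1$ distinct leaf variables. It is zero because $g$ has degree at most $D$. □

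Replicas of these facets are again facets, as one sees by exchanging a node for its twins in a maximum stable set. Theorems 3.4 and 4.3 now give

**4.4 Corollary (No Semidefinite Relaxation of Polynomial Size)**
*Consider the facet defining inequalities of those induced subgraphs that have rank-width and sim-width at most two and no induced path on nine nodes. There is no polynomial bound on the size of a semidefinite relaxation that enforces all of them in every graph.*

Step (i) uses Markov's inequality in the manner of Nisan & Szegedy [1994].

## 5 Linear Relaxations of Quasi-Polynomial Size

We now enforce the inequalities of Corollary 4.4, and many more, by a linear program. Let $G=(V,E)$ be any graph on $n\ge2$ nodes, and let $\Gamma(v)$ be the set of neighbors of $v$.

For every $X\subseteq V$, a stable set either misses $X$, or misses $\Gamma(v)$ for some $v\in X$. We iterate this disjunction over a small supply of sets $X$. Fix an integer $m\ge1$. A *test* is the empty set or a set of the form

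$$X=\{v\in V:\ \Gamma(v)\text{ meets at least }\theta\text{ of the sets }F_1,\dots,F_s\},$$

where the $F_i\subseteq V$ are non-empty, $\sum_i|F_i|\le m$, and $1\le\theta\le s$. There are $n^{O(m)}$ tests. For $U\subseteq V$, define

$$Q^0(U)=\{x\in[0,1]^V:\ x_v=0\text{ for }v\notin U\},$$

$$Q^{r+1}(U)=\bigcap_{X\text{ a test}}\operatorname{conv}\Big(Q^r(U\setminus X)\ \cup\ \bigcup_{v\in X}Q^r(U\setminus\Gamma(v))\Big).$$

The empty test shows that $Q^{r+1}(U)\subseteq Q^r(U)$. By induction, $Q^r(U)$ contains all stable subsets of $U$. Applying the formulation of Balas [1998] for unions of polytopes at each step gives

**5.1 Lemma (Test Relaxation)**
*For $r\ge1$, the polytope $Q^r(V)$ contains $P_{\rm SSP}(G)$. It has an extended formulation of size $n^{O(mr)}$, which can be constructed in time $n^{O(mr)}$.*

Call two node sets *joined* if some edge has one end in the first and the other end in the second. The two sets may overlap.

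**5.2 Lemma (Heavy Tests)**
*Let $F$ be a random subset of $V$ with $1\le|F|\le t$. Suppose that two independent copies of $F$ are joined with probability at least $\gamma>0$, and that $m\ge25t^2\gamma^{-1}\ln(2n)$. Then there is a test $X$ such that $X$, and each of the sets $\Gamma(v)$ with $v\in X$, meets $F$ with probability at least $\gamma/(8t)$.*

**Proof.**
Let $\eta(v)$ be the probability that $\Gamma(v)$ meets $F$, and put $\delta=\gamma/(2t)$. Draw $s=\lceil12\delta^{-1}\ln(2n)\rceil$ independent copies $F_1,\dots,F_s$, and put $\theta=\lceil\delta s/2\rceil$. Since $ts\le m$, they define a test $X$.

By Chernoff's bounds, a node with $\eta(v)\ge\delta$ lies outside $X$ with probability at most $e^{-\delta s/8}$. A node with $\eta(v)<\delta/4$ lies in $X$ with probability at most $e^{-\delta s/12}$. Both bounds are at most $1/(2n)$. So some outcome satisfies

$$\{v:\eta(v)\ge\delta\}\subseteq X\subseteq\{v:\eta(v)\ge\delta/4\}.$$

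The second inclusion gives the claim for the sets $\Gamma(v)$. By the first, a value of $F$ that misses $X$ is joined to an independent copy with probability at most $t\delta=\gamma/2$. Hence $F$ meets $X$ with probability at least $\gamma/2$. □

**5.3 Theorem (Inequalities with Structured Support)**
*Let $G$ be any graph on $n\ge2$ nodes, and let $k\ge1$ and $t\ge3$.*

*(i) For suitable $m=O(k\log n)$ and $r=O(k\log^2n)$, the polytope $Q^r(V)$ enforces all copies of all patterns of sim-width at most $k$. Its formulation has size $n^{O(k^2\log^3n)}$.*

*(ii) For suitable $m=O(t^4\log n)$ and $r=O(t^4\log^2n)$, it enforces all copies of all patterns without an induced path on $t$ nodes. Its formulation has size $n^{O(t^8\log^3n)}$.*

**Proof.**
Let $H$ be a subgraph of $G$ of the given kind, and let $Y\subseteq V(H)$ with $|Y|\ge2$. Consider the following game on a set $Y'$, which is initially $Y$. In each round, we choose a test $X$. An opponent then removes from $Y'$ either $X$ or one of the sets $\Gamma(v)$, $v\in X$. We win when every component of $H[Y']$ has at most $\frac23|Y|$ nodes. We show that we can win in $\rho$ rounds, where $\rho=O(k\log n)$ in case (i) and $\rho=O(t^4\log n)$ in case (ii). Sets that are joined in $H$ are also joined in $G$, so Lemma 5.2 applies to them.

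*Case (i).* Take a decomposition that attains the sim-width of $H$. Some cut in it has at most $\frac23|Y|$ nodes of $Y$ on each side. Let $F$ be uniformly distributed over the edges of $H[Y']$ in this cut.

Every edge is joined to itself. Among any $k+1$ distinct edges of the cut, two are joined, since they do not form an induced matching. By Turán's theorem, two independent copies of $F$ are joined with probability at least $1/k$. Lemma 5.2 gives a test that removes at least a $1/(16k)$ fraction of these edges, whatever the opponent does. After $\lceil32k\ln n\rceil$ rounds none is left, and we have won.

*Case (ii).* For $u,v\in Y'$, let $n_{uv}\le n^t$ be the number of walks from $u$ to $v$ in $H[Y']$ that have between $1$ and $t-1$ edges. Use the potential

$$\Phi=\sum_{(u,v):\,n_{uv}\ge1}(1+\ln n_{uv})\le|Y|^2(1+t\ln n).$$

Suppose that $H[Y']$ has a component $A$ with more than $\frac23|Y|$ nodes. Then $|A|\ge2$, and all distances in $A$ are at most $t-2$. So $n_{uv}\ge1$ for all $u,v\in A$, including $u=v$. Choose $(u,v)\in A^2$ uniformly, choose one of the $n_{uv}$ walks uniformly, and let $F$ be its node set.

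To estimate the probability of being joined, choose $v_0,\dots,v_t\in A$ independently and uniformly. Let $F_i$ be the node set of such a random walk from $v_{i-1}$ to $v_i$. Suppose that no $F_i$ and $F_j$ with $|i-j|\ge2$ were joined in $H$. They would then also be disjoint, because every walk has an edge. A shortest path from $v_0$ to $v_t$ in $H[\bigcup_iF_i]$ would have at least $t$ nodes, and it would be induced. Hence some such pair is always joined. Each such pair consists of independent copies of $F$, so we can take $\gamma=1/t^2$.

Play the test from Lemma 5.2. If a fraction $\sigma$ of the walks from $u$ to $v$ is destroyed, the term of $(u,v)$ in $\Phi$ drops by at least $\sigma$. So $\Phi$ drops by at least $|A|^2/(8t^3)\ge|Y|^2/(18t^3)$. We win within $O(t^4\log n)$ rounds.

*From the game to the inequalities.* Let $c\ge0$, and let $\alpha_c(Y)$ be the maximum weight of a stable set of $H[Y]$. We show by induction on $j$ that

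$$\sum_{v\in Y}c_vx_v\le\alpha_c(Y)\qquad\text{for all }U\subseteq V,\ x\in Q^{j\rho}(U),\ Y\subseteq V(H)\text{ with }|Y|\le(3/2)^j .$$

This is clear for $|Y|\le1$, and hence for $j=0$. Otherwise, unfold the definition of $Q^{j\rho}(U)$ for $\rho$ steps along our winning strategy, using empty tests once we have won. This writes $x$ as a convex combination of points $x'\in Q^{(j-1)\rho}(U')$, where $U'\cap Y$ is contained in a winning set $Y'$.

Each $x'$ vanishes on $Y\setminus Y'$. The induction hypothesis applies to each component $A$ of $H[Y']$, so

$$\sum_{v\in Y}c_vx'_v\le\sum_A\alpha_c(A)=\alpha_c(Y')\le\alpha_c(Y).$$

The same bound follows for $x$. Finally, take $Y=V(H)$ and $r=\rho\lceil\log_{3/2}n\rceil$. □

Linear programming over the formulation of Lemma 5.1 gives

**5.4 Corollary (Separation)**
*For fixed $k$ and $t$, a superclass of the inequalities in Theorem 5.3 can be separated in time $n^{O(\log^3n)}$, multiplied by a polynomial in the encoding length of the given point.*

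The corollary applies to every conflict graph of polynomial size. Through the maps of Borndörfer & Weismantel [1999], it thus gives separation routines for other integer programs, for example for clique partitioning by way of their lower triangle conflict graph.

The two measures of progress in our game are taken from branching algorithms. Counting the edges of a cut follows Bergougnoux, Korhonen & Razgon [2023], and the logarithmic path potential follows Pilipczuk, Pilipczuk & Rzążewski [2021]. Those algorithms branch on nodes of a graph that they know. Here, the subgraph $H$ is unknown, and Lemma 5.2 lets one supply of tests serve all $H$ at once. The alternative between a heavy node and the removal of all heavy nodes extends the protocol of Yannakakis [1991].

We leave open whether the inequalities of Theorem 5.3 have a superclass that is separable in polynomial time. By Corollary 4.4, for $k\ge2$ or $t\ge9$ such an algorithm cannot come from a semidefinite relaxation of polynomial size.
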